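# Age Guarantees for Every User in Interference-Limited Edge Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under independent random caching, a Poisson network leaves a positive fraction of its users with infinite peak age of information (PAoI), however slowly the files are updated. We determine what can be guaranteed to all users at once. The model is an interference-limited downlink with Rayleigh fading, path loss exponent $\alpha>2$, and no contention among the users of a base station (BS). For decoding thresholds of at least 0 dB, we characterize the guarantee region of every stationary ergodic deployment. With equal transmit powers there is a dichotomy. If the voids at distance $r$ from the origin have radius $O(r^{1-2/\alpha})$, then every user can be given, up to an arbitrarily small loss, the best success probabilities that any stationary equal-power network attains on average. Otherwise no positive guarantee exists. With power control and no peak power limit, every deployment approaches the region of an error-free link. Two further results hold for Poisson networks with random muting, at every threshold. Such a network contains a nearly conformal, possibly sparse, copy of any planned network and inherits its guarantees. Random caching itself can be repaired by switching off a fraction of the BSs that vanishes with the update rate, and we find the exact exponent of this fraction.

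**Keywords:** Age of information, edge caching, performance guarantees, stochastic geometry, quasisymmetric maps.

## I. Introduction

Caches at the network edge are used to deliver content that changes over time, such as road maps. The age of information (AoI) measures how stale a user's copy is. A real-time service needs the age to be controlled wherever the user happens to be.

Yang, Zhong, Zheng and Jin [1] combined a queueing model with stochastic geometry to study this requirement. They optimized the spatial mean of the PAoI over independent random placements in a Poisson point process (PPP) of BSs. However, rare bad locations dominate such means. They can make the mean local delay infinite [2], [3], and they leave a positive fraction of the queues unstable [4]. Corollary 2 below shows that the mean PAoI in the model of [1] is in fact infinite at every positive arrival rate. Correlated placement [5] and power control [6] have been used to improve the performance of the typical user, which still allows bad locations.

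The closest work on guarantees for all users is the spatial network calculus of Feng and Baccelli [7], developed further in [8]–[10]. It gives lower bounds for networks in which both the clustering of transmitters and the link distances are bounded. A PPP has arbitrarily large voids, and thinning cannot remove them. With noise and bounded power, this rules out a guarantee at all locations. We show that the answer is different in the interference-limited regime of [1], and also when only the mean power must be finite.

In this paper, we prove three results for the contention-free model of Section II.

1. For thresholds $\theta\ge1$, Theorem 1 gives the guarantee region of every stationary ergodic deployment, over all stationary caching and scheduling policies. For equal powers, it gives a necessary and sufficient condition on the voids, and the region is explicit up to one constant $\kappa(\alpha,\theta)$. When the condition holds, the worst user can do almost as well as the best possible average user. Corollary 1 deduces the optimal PAoI.
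2. Theorem 2 shows that a PPP can reproduce the guarantees of any planned network, such as the hexagonal one, up to an arbitrarily small loss. It uses a permanent and possibly sparse subset of the BSs, fixed association and independent muting. Noise is allowed if the BSs may use different powers.
3. Theorem 3 finds the exact exponent of the smallest fraction of BSs that must be switched off for Poisson random caching to guarantee a small success probability to every user. The analogous problem of the densest admissible thinning is raised, for a different channel model, in [9].

Our proofs use Whitney decompositions, random dyadic grids [11], and Gács's hierarchy of isolated defects as presented in [12]. Conformal maps were applied to cell planning in [13], and Lipschitz embeddings of lattices in random sets were studied in [14]. Theorem 2 complements [15], where strong shadowing makes a lattice appear Poisson to a single user.

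## II. System Model

The BSs form a simple, stationary and ergodic point process $\Phi\subset\mathbb R^2$ of density $\lambda\in(0,\infty)$. Time is slotted. The fading gains $h_x$ are unit-mean exponential, and independent across links and slots. If BS $x$ transmits with power $P_x$, its signal-to-interference ratio (SIR) at location $u$ is
$$\mathrm{SIR}_x(u)=\frac{P_xh_x|x-u|^{-\alpha}}{\sum_{y\ne x}P_yh_y|y-u|^{-\alpha}},\qquad\alpha>2.$$
Decoding succeeds if the SIR exceeds $\theta$. We put $\gamma=1-2/\alpha$. We write $B(x,r)$ for a disc and $d(x,E)$ for the distance to a set. The letter $c$ denotes positive constants that may change from line to line. Ties are broken lexicographically.

### A. Caching and Scheduling Policies

There are $F$ files with popularities $p_f>0$. Each BS $x$ permanently stores a set $S_x$ of at most $C$ files, where $1\le C\le F$. Let $\omega$ collect $\Phi$, the caches and any other permanent randomness. Given $\omega$, the power vectors $(P_x)$ are i.i.d. over slots and independent of the fading.

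A *policy* is any such rule for which the marked process $\{(x,S_x,P_x)\}$ is stationary and has finite mean power per unit area. Any spatial coordination is allowed. A policy is *on–off* if $P_x\in\{0,P\}$ for a constant $P$. The success probability for File $f$ at $u$ is
$$\mu_f(u)=\mathbb P\big[\mathrm{SIR}_x(u)>\theta\text{ for some }x\text{ with }f\in S_x\mid\omega\big].$$

A *static policy* permanently retains a subset $\Psi\subset\Phi$ and then operates as in [1]. Each retained BS is active independently with probability $\beta\in(0,1)$. A user is served only by the retained holder $x_0$ of File $f$ with the largest mean received power. Powers are equal unless stated otherwise. Averaging over fading and muting gives the success probability
$$\nu_f(u)=\beta\exp\Big(-\sum_{x\in\Psi\setminus\{x_0\}}G\Big(\frac{|x-u|}{|x_0-u|}\Big)\Big),\qquad G(s)=-\log\Big(1-\frac{\beta\theta}{\theta+s^\alpha}\Big).\tag{1}$$
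The function $G$ is decreasing, and $G(s)\le c(1+s)^{-\alpha}$.

### B. Performance Metric

Updates arrive as a Bernoulli process of rate $\zeta\in(0,1)$. A first-come-first-served queue with success probability $\mu$ has PAoI [1]
$$A(\mu)=\frac1\zeta+\frac{1-\zeta}{\mu-\zeta}\quad\text{if }\mu>\zeta,\qquad A(\mu)=\infty\quad\text{otherwise}.$$
As in [1], queues do not compete for a BS, and an active BS interferes regardless of its backlog. The model therefore describes common content. It does not cover unicast load.

A statement holds for *every user* if, almost surely, it holds at all $u\in\mathbb R^2\setminus\Phi$ simultaneously. A policy *guarantees* $\mathbf m\in[0,1]^F$ if $\mu_f(u)\ge m_f$ for every user and every $f$. The *guarantee region* is the closure of the set of guaranteed vectors.

## III. AoI Analysis

We first determine the guarantee region of a general deployment. We then turn to static policies in a PPP.

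### A. The Guarantee Region

Define
$$\mathcal Q=\Big\{\mathbf q\in[0,1]^F:\sum_fq_f\le C\Big\},\qquad V=\limsup_{|u|\to\infty}\frac{d(u,\Phi)}{|u|^{\gamma}}.$$
By ergodicity, $V\in[0,\infty]$ is almost surely constant. Let $\kappa=\kappa(\alpha,\theta)>0$ be the supremum of $\mathbb P[\max_x\mathrm{SIR}_x(0)>\theta]$ over all stationary processes of equal-power transmitters with finite density.

**Theorem 1.** Let $\theta\ge1$.

(a) If $V<\infty$, the guarantee region of on–off policies is $\kappa\mathcal Q$.

(b) If $V=\infty$, every on–off policy has $\inf_u\mu_f(u)=0$ almost surely, for every $f$.

(c) If powers may vary, the guarantee region is $\mathcal Q$, whatever the value of $V$.

Moreover, the mean vector $(\mathbb E\mu_f(0))_f$ lies in $\kappa\mathcal Q$ for every on–off policy, and in $\mathcal Q$ for every policy.

The proof fills a random tiling with scaled copies of one finite pattern. A *pattern* consists of finitely many distinct sites $a_i\in(0,1)^2$ with powers $P_i>0$ of total $W$. For $\theta\ge1$, at most one site can be decoded. The success probability at $v$ under noise $N$ is therefore
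$$\Pi_N(v)=\sum_ie^{-\theta N|v-a_i|^\alpha/P_i}\prod_{j\ne i}\frac{P_i|v-a_j|^\alpha}{P_i|v-a_j|^\alpha+\theta P_j|v-a_i|^\alpha}.$$
This is jointly continuous in $v$ and the distinct sites.

**Lemma 1.** Let $\theta\ge1$, $\varepsilon\in(0,\kappa)$ and $K>0$. There is an equal-power pattern with $\int_{[0,1]^2}\Pi_{KW}\ge\kappa-\varepsilon$. There is also a pattern with $\int_{[0,1]^2}\Pi_{KW}\ge1-\varepsilon$.

*Proof:* By monotone convergence, we can choose a stationary unit-power process of finite density $\lambda'$, a noise level $\sigma>0$ and a radius $R$ with the following property. With probability greater than $\kappa-\varepsilon/2$, a user decodes a transmitter within distance $R$ despite the noise.

Delete the transmitters outside $(0,T)^2$. This preserves the above event for users farther than $R$ from the boundary. For large $T$, the success probability averaged over the square thus has mean greater than $\kappa-\varepsilon/2$. By Markov's inequality, some realization has average at least $\kappa-\varepsilon$ and contains $W\le2\lambda'T^2/\varepsilon$ points. Shrinking it to the unit square turns the noise into $\sigma T^\alpha$, which exceeds $KW$ for large $T$. This proves the first claim.

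For the second claim, set the noise to $1$ and let $\Theta=2\theta/\varepsilon$. Call $v$ *covered* if the mean power received from some site exceeds $\Theta$ times the sum of the noise and the other mean powers. The covered set $U\subset(0,1)^2$ is open and contains the sites. On $U$ we have $\Pi_1\ge e^{-\theta/\Theta}\ge1-\varepsilon/2$.

Fix $r\in(0,1/2)$ such that $r^{-\alpha}>\Theta\big(1+\sum_{z\in\mathbb Z^2\setminus0}(|z|/2)^{-\alpha}\big)$. Suppose that the uncovered area is $w>0$. Choose a compact $E\subset U$ that contains the sites and has $|U\setminus E|\le\pi r^2w/4$. Choose a compact $E'\subset(0,1)^2\setminus E$ of area at least $w/2$. Let $J$ bound the noise plus the total mean received power on a neighborhood of $E'$.

For small $t$, add a site of power $Jt^\alpha$ at each point of $t\mathbb Z^2$ within distance $t$ of $E'$. By the choice of $r$, each new site covers its disc of radius $rt$. These discs are disjoint from $E$ and have total area at least $\pi r^2w/2$. The added power is $O(t^{\alpha-2})$ and lies at a positive distance from $E$, so $E$ remains covered when $t$ is small.

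Hence arbitrarily little extra power multiplies the uncovered area by at most $1-\pi r^2/4$. Starting from the empty pattern, finitely many steps give $w\le\varepsilon/2$ and $W\le1/K$. ∎

A *random dyadic grid* consists of nested partitions of the plane into half-open squares of sides $2^{k+\xi}$, $k\in\mathbb Z$, where $\xi$ is uniform on $[0,1)$. Level $0$ is uniformly shifted. Each higher level groups the preceding one in one of the four possible ways, chosen uniformly. Given $\xi$, the grid is stationary. We write $\ell(Q)$ for the side of a square $Q$.

**Lemma 2.** Let $\eta\le1/5$, and let $\rho:\mathbb R^2\to(0,\infty)$ satisfy $\inf\rho>0$ and
$$|\rho(x)-\rho(y)|\le\eta\big(|x-y|+\rho(x)\big)\quad\text{for all }x,y.\tag{2}$$
The maximal grid squares with $\ell(Q)\le\inf_Q\rho$ tile the plane, and $\ell(Q)\le\rho\le3\ell(Q)$ on each tile. For each $u$, there is an event of probability at least $1-7\eta$ given which the relative position of $u$ in its tile is uniform.

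*Proof:* Each point lies in a maximal square, since $\rho$ is finite and bounded below. The parent of a tile of side $\ell$ contains a point where $\rho<2\ell$. By (2), $\rho\le2\ell+\eta(2\sqrt2+2)\ell\le3\ell$ on the tile.

Now let $\ell$ be the grid side in $(\rho(u)/2,\rho(u)]$. The event $\ell\le(1-3\eta)\rho(u)$ depends only on $\xi$. It fails with probability at most $-\log_2(1-3\eta)\le7\eta$. On this event, (2) gives $\rho\ge\ell$ throughout the grid square of side $\ell$ containing $u$, so that square is the tile of $u$. Given $\xi$, the position of $u$ in it is uniform. ∎

We also use the spatial ergodic theorem [16, Sec. 12.2]. Let $\Xi$ be a stationary point process of finite density, and let $B$ be a bounded convex set of positive area containing $0$. Then the number of points of $\Xi$ in $tB$, divided by $|tB|$, converges almost surely as $t\to\infty$. The limit does not depend on $B$, and it is almost surely positive when $\Xi\neq\emptyset$. Applied to narrow sectors of a disc, this gives $d(u,\Phi)=o(|u|)$.

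*Proof of Theorem 1:*

*Converse.* In each slot at most one BS is decoded at the origin, and it holds at most $C$ files. Some BS is decoded with probability at most $\kappa$ under an on–off policy, and at most $1$ in general. This proves the claim about mean vectors. A guaranteed vector is dominated by the mean vector, so the outer bounds in (a) and (c) follow.

*Choice of scales.* Put $(\bar\kappa,s)=(\kappa,0)$ in case (a) and $(\bar\kappa,s)=(1,2)$ in case (c). Fix $\mathbf q\in\mathcal Q$ and a small $\varepsilon>0$. Take a pattern from Lemma 1 with $\int\Pi_{KW}\ge\bar\kappa-\varepsilon$. Here $K=c_1\varepsilon^{-\alpha-1}$, where $c_1$ is a constant below that depends only on $\alpha$.

Choose $\delta\in(0,1)$ such that moving each site by at most $\delta$ keeps the sites distinct and inside the square, and changes $\Pi_{KW}$ by at most $\varepsilon$ on $[0,1]^2$. Let $J$ be the number of possible cache contents, let $M=30J/\delta$, and define
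$$\rho(x)=\rho_0+\sup_y\big\{M\,d(y,\Phi)-g(|x-y|)\big\}.$$
In case (c), take $g(t)=\varepsilon t$ and $\rho_0=1$. In case (a), take $g(t)=Ht^\gamma$ with $H>MV$, and take $\rho_0$ so large that $g(t)\le\varepsilon(t+\rho_0)$ for all $t$ and $\rho_0^2\ge(2H)^\alpha$.

In both cases $\rho$ is finite, and $\rho\ge\rho_0+M\,d(\cdot,\Phi)$. Since $g$ is increasing and subadditive, $|\rho(x)-\rho(y)|\le g(|x-y|)$. Thus (2) holds with $\eta=\varepsilon$.

*Placement.* Apply Lemma 2 once to $(7J/M)\rho$, which also satisfies (2). On a tile of side $\ell$ we have $d(\cdot,\Phi)\le3\ell/(7J)<\ell/(2J)$. The tile contains $J$ disjoint open discs of radius $\ell/(2J)$, hence at least $J$ BSs. Give $J$ of them the $J$ possible contents, and leave the other caches empty. Every point $x$ is now within distance $10J\rho(x)/M$ of a BS with any prescribed content.

*Scheduling.* The vertices of $\mathcal Q$ are the indicator vectors of the possible contents. We can therefore draw, in each slot, a content $S$ with $\mathbb P[f\in S]=q_f$. Independently draw a fresh grid, and apply Lemma 2 to $\rho$.

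Place a scaled copy of the pattern in each tile $Q$. Replace site $i$ by the nearest BS with content $S$, which is within distance $30J\ell(Q)/M=\delta\ell(Q)$. That BS transmits with power $P_i\ell(Q)^s$, and all other BSs are silent.

This policy is stationary, and it is on–off in case (a). In case (c) each tile emits power $W|Q|$, so the mean power per unit area is $W$.

*Interference from other tiles.* Fix $\omega$, $S$ and a user $u$. Suppose that $u$ lies in a tile of side $\ell$, at distance at least $\varepsilon\ell$ from its boundary. Consider another tile $Q$, and let $d=d(u,Q)\ge\varepsilon\ell$. By (2), $\ell(Q)\le4\ell+d$. Hence $\ell+|x-u|\le10d/\varepsilon$ for all $x\in Q$.

Let $I$ be the interference from the other tiles, multiplied by $\ell^{\alpha-s}$ to express it in the units of the pattern. Its mean over the fading is at most
$$\ell^{\alpha-s}W\sum_Q\frac{\ell(Q)^s}{d(u,Q)^\alpha}\le c\,\varepsilon^{-\alpha}W\ell^{\alpha-s}\int_{\mathbb R^2}\frac{\rho(x)^{s-2}}{(\ell+|x-u|)^\alpha}\,dx.\tag{3}$$
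For $s=2$ the integral is $c\,\ell^{2-\alpha}$.

For $s=0$, split the integral at distance $T=(\rho(u)/2H)^{1/\gamma}$ from $u$. Inside, $\rho\ge\rho(u)/2\ge\ell/2$, so the contribution is at most $c\,\ell^{-\alpha}$. Since $(\alpha-2)/\gamma=\alpha$, the outside contributes at most
$$c\,\rho_0^{-2}T^{2-\alpha}=c\,\rho_0^{-2}(2H)^\alpha\rho(u)^{-\alpha}\le c\,\ell^{-\alpha}.$$
In both cases (3) is at most $c_1\varepsilon^{-\alpha}W$, with $c_1$ depending only on $\alpha$. By Markov's inequality, $I>KW$ has probability at most $\varepsilon$.

*The guarantee.* On the event of Lemma 2, the user is uniform in its tile, so it is within $\varepsilon\ell$ of the boundary with probability at most $4\varepsilon$. The fading inside the tile is independent of $I$. Accounting also for the displaced sites and for $I>KW$, we obtain
$$\mu_f(u)\ge q_f\big[(1-7\varepsilon)(\bar\kappa-\varepsilon)-6\varepsilon\big]\ge q_f(\bar\kappa-14\varepsilon).$$
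This holds for all $u$ and almost every $\omega$, which proves (a) and (c).

*Impossibility.* Let $V=\infty$. Fix $\omega$, and choose $|u_n|\to\infty$ with $d(u_n,\Phi)/|u_n|^\gamma\to\infty$. The active set of a slot is stationary. By the ergodic theorem, it is almost surely either empty or has asymptotically $Dt^2$ points in $B(0,t)$, for a random $D\in(0,\infty)$.

If it is empty, nothing is decoded. Otherwise, put $g_x=|x-u_n|^{-\alpha}$ for active $x$, and let $\hat g=\max_xg_x$ and $N=\sum_xg_x/\hat g<\infty$. Counting only the active BSs in $B(0,|u_n|)$ gives, for large $n$,
$$N\ge\tfrac12D|u_n|^2(2|u_n|)^{-\alpha}d(u_n,\Phi)^\alpha\to\infty.$$
Bernoulli's inequality gives $1+\theta g_y/g_x\ge(1+\theta\hat g/g_x)^{g_y/\hat g}$. For $N\ge2$, BS $x$ is therefore decoded with probability
$$\prod_{y\ne x}\Big(1+\frac{\theta g_y}{g_x}\Big)^{-1}\le\Big(1+\frac{\theta\hat g}{g_x}\Big)^{1-N}\le\frac{g_x}{\hat g}\,2^{2-N}.$$
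The sum over $x$ is at most $N2^{2-N}$, which tends to $0$. Bounded convergence over the active set gives $\mu_f(u_n)\to0$. ∎

Theorem 1 shows that the deployment affects the guarantee region only through whether $V$ is finite. A PPP has $d(u,\Phi)=O(\sqrt{\log|u|})$ by the Borel–Cantelli lemma, so it has the same region as the hexagonal lattice.

Case (b) also occurs. Delete from a PPP all points covered by an independent Poisson process of discs whose radius $R$ has $\mathbb ER^2<\infty$ and $\mathbb ER^{2/\gamma}=\infty$. A positive density remains. For every $K$, infinitely many discs have radius above $K|x|^\gamma$, where $x$ is the center, so $V=\infty$.

### B. Static Policies in a Poisson Network

The policy above coordinates the BSs in every slot and changes the serving BS over time. In a PPP, a one-time choice of BSs already reproduces any planned network.

A *planned network* $\Lambda$ is a stationary process of sites with caches, independent of $\Phi$, with two properties. Its sites are at least $1$ apart, and every location is within a fixed distance $R\ge1$ of a holder of each file. An example is a uniformly shifted hexagonal network with a periodic placement of all the files. We write $\nu_f^\Lambda$ for its success probability (1).

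For a homeomorphism $\psi$ of the plane and points $x,y\ne u$, put
$$\tau=\log\frac{|x-u|}{|y-u|},\qquad\tau'=\log\frac{|\psi(x)-\psi(u)|}{|\psi(y)-\psi(u)|}.$$
We say that $\psi$ has *distortion* $\varepsilon$ if $|\tau'-\tau|\le\varepsilon(1+|\tau|)$ for all such triples. Composing maps of distortions $\varepsilon_1$ and $\varepsilon_2$ gives distortion $(1+\varepsilon_1)(1+\varepsilon_2)-1$. For $\varepsilon<1$, the inverse has distortion $\varepsilon/(1-\varepsilon)$.

**Theorem 2.** Let $\Phi$ be a PPP, let $\Lambda$ be a planned network, and let $\theta>0$, $\beta\in(0,1)$ and $\varepsilon>0$. There is a random homeomorphism $\psi$ of distortion $\varepsilon$ with $\psi^{-1}(\Lambda)\subset\Phi$. Retaining the BSs $\psi^{-1}(a)$, $a\in\Lambda$, each with the cache of $a$, is a static policy that satisfies
$$\nu_f(u)\ge(1-\varepsilon)\,\nu_f^\Lambda(\psi(u))\quad\text{for every user and every }f.\tag{4}$$
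If both networks have the same positive noise power, (4) still holds after the retained BSs are given suitable permanent powers, with finite mean power per unit area.

*Proof:* The map will contract the voids of $\Phi$ very gradually. Fix a small $\eta>0$. Dilations have distortion $0$, so we may assume that $\lambda$ is as large as we wish. For $k\ge0$, set
$$\eta_k=\frac{\eta}{(k+1)^2},\qquad L_0=1,\qquad R_k=3L_k2^{(k+1)/\eta_k},\qquad L_{k+1}=20R_k.$$
For fixed $\eta$ we have $\log L_k=O(k^4)$.

*Step 1: sorting the voids.* Let $\Gamma$ be an independent, uniformly shifted square lattice of spacing $\eta/10$. Put $H_k=\{g\in\Gamma:d(g,\Phi)>2^k\eta/4\}$ and $D_0=H_0$, and define
$$D_{k+1}=H_{k+1}\cup\{g\in D_k:\ L_k<|g-g'|\le2R_k\text{ for some }g'\in D_k\}.$$
The sets $D_k$ decrease. By induction, the event $g\in D_k$ depends only on $\Phi\cap B(g,L_k/2)$. Its probability $e_k$ therefore satisfies
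$$e_0=e^{-\pi\lambda\eta^2/16},\qquad e_{k+1}\le e_0^{4^{k+1}}+N_ke_k^2,$$
where $N_k$ is the number of lattice points in $B(g,2R_k)$.

Hence $e_k\le\bar e_k$, where $\bar e_0=e_0$ and $\bar e_{k+1}=2N_k\bar e_k^2$. The series $\sum_k2^{-k}\log(2N_k)$ converges and does not depend on $\lambda$. For large $\lambda$, it follows that $e_k\le\exp(-2^k)$ for all $k$.

Two points of $D_k\setminus D_{k+1}$ are either within $L_k$ of each other or more than $2R_k$ apart. This set thus splits into clusters of diameter at most $L_k$. Let $Z_k$ contain the lexicographically first point of each cluster. The discs $B(z,R_k)$, $z\in Z_k$, are disjoint.

*Step 2: contracting one level.* Put
$$a_k(r)=\eta_k\log^+\frac{R_k}{\max(r,3L_k)},\qquad w_k(r)=e^{-a_k(r)}.$$
Define $\phi_k(x)=z+w_k(|x-z|)(x-z)$ on each disc $B(z,R_k)$, and $\phi_k(x)=x$ elsewhere. This is a homeomorphism, and it contracts $B(z,3L_k)$ by the factor $2^{-k-1}$.

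Let $m$ be the maximum of $d(\cdot,Z_k)$ on the segment $[u,x]$. We claim that
$$|\phi_k(x)-\phi_k(u)-w_k(m)(x-u)|\le\eta_kw_k(m)|x-u|.\tag{5}$$
Suppose first that the segment lies in one open disc, say with $z=0$ and $|u|\le|x|=m$. The left side equals
$$\big(w_k(m)-w_k(|u|)\big)|u|\le\eta_kw_k(m)|u|\log\frac m{|u|}\le\eta_kw_k(m)(m-|u|),$$
which gives (5). Otherwise, the segment contains a point $p$ outside all the open discs, and $w_k(m)=1$. The same calculation with $m=R_k$ shows that $\phi_k$ moves $u$ by at most $\eta_k|u-p|$ and $x$ by at most $\eta_k|x-p|$. This again gives (5).

Let $m'=d(u,Z_k)+|x-u|$. Then $m\le m'$, and $m'\le3m$ whenever $m<R_k$. The function $a_k$ is $\eta_k$-Lipschitz in $\log r$ and vanishes beyond $R_k$. Therefore
$$\Big|\log\frac{|\phi_k(x)-\phi_k(u)|}{|x-u|}+a_k\big(d(u,Z_k)+|x-u|\big)\Big|\le4\eta_k.$$
Subtracting the same relation for $y$ shows that $\phi_k$ has distortion $8\eta_k$. By (5), it is also $(1+\eta_k)$-Lipschitz.

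*Step 3: composing the levels.* Let $k^*$ be the least integer such that $\phi_k$ is the identity on $B(0,10L_k)$ for all $k\ge k^*$. Step 1 and a union bound give $\mathbb P[k^*>k]=O(\exp(-2^{k-1}))$.

The maps $\phi_0,\dots,\phi_{k-1}$ together move any point by at most $L_k$. So the compositions $\phi_k\circ\dots\circ\phi_0$ and their inverses eventually stop changing on each bounded set. Their limit $\psi_0$ is a homeomorphism of distortion $c\eta$. For small $\eta$ we have $\prod_k(1+\eta_k)\le2$, so $\psi_0$ is $2$-Lipschitz.

Let $g\in\Gamma$, and let $y$ be its nearest BS. We claim that $|\psi_0(g)-\psi_0(y)|\le\eta/2$. This is immediate if $g\notin D_0$. Otherwise, almost surely $g\in D_k\setminus D_{k+1}$ for some $k$, and then $|g-y|\le2^{k+1}\eta/4\le L_k$. After the lower levels have acted, both points lie in one disc $B(z,3L_k)$ with $z\in Z_k$. There $\phi_k$ contracts by $2^{-k-1}$, while all other levels together expand by at most $2$. This proves the claim.

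Every point is within $\eta/10$ of $\Gamma$. It follows that $\psi_0(\Phi)$ meets every disc of radius $\eta$. For $a\in\Lambda$, let $y_a$ be the nearest point of $\psi_0(\Phi)$, and set
$$\chi(v)=v+\sum_{a\in\Lambda}(a-y_a)\,(1-4|v-y_a|)^+.$$
The summands have disjoint supports, so $\chi-\mathrm{id}$ is $4\eta$-Lipschitz and $\chi(y_a)=a$. Thus $\psi=\chi\circ\psi_0$ has distortion $c\eta$, and $x_a=\psi^{-1}(a)$ belongs to $\Phi$. The construction commutes with translations of $(\Phi,\Gamma,\Lambda)$, so the policy is stationary.

*Step 4: comparing the networks.* Fix $u$ and $f$. Put $t_b=|b-\psi(u)|$ for $b\in\Lambda$, and let $a$ be the nearest holder of File $f$ to $\psi(u)$, so that $t_a\le R$. Let $\tau_b=\log(t_b/t_a)$ and $\tau_b'=\log(|x_b-u|/|x_a-u|)$. Then
$$|\tau_b'-\tau_b|\le c\eta(1+|\tau_b|).\tag{6}$$
Since $\beta<1$, the derivative of $\tau\mapsto G(e^\tau)$ is at most $ce^{-\alpha|\tau|}$ in absolute value. Put $\alpha'=1+\alpha/2\in(2,\alpha)$. For small $\eta$,
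$$|G(e^{\tau_b'})-G(e^{\tau_b})|\le c\eta\,e^{-\alpha'|\tau_b|}\le c\eta\min\{1,(R/t_b)^{\alpha'}\}.$$
The sites are $1$-separated, so the sum over $b$ is at most $c\eta$, uniformly in $u$. By (1), service from $x_a$ achieves (4) when $\eta$ is small. Service from the strongest holder is at least as good, because $G$ is decreasing.

*Step 5: noise.* Noise of power $\sigma$ multiplies $\nu_f^\Lambda$ by $\exp(-\theta\sigma t_a^\alpha/P)$. Give $x_b$ the power $P\ell_b^\alpha$, where $\ell_b=|\psi^{-1}(b+(1,0))-x_b|$. This BS then acts like one of power $P$ at distance $t_b'=|x_b-u|/\ell_b$. The distortion bound with base point $x_b$ gives
$$|\log t_b'-\log t_b|\le c\eta(1+|\log t_b|).$$
For $b\ne a$ we have $\max(t_a,t_b)\ge1/2$ and $t_a\le R$, so $|\log t_a|+|\log t_b|\le|\tau_b|+2\log(2R)$. Hence (6) holds with $\tau_b'=\log(t_b'/t_a')$. Also $|(t_a')^\alpha-t_a^\alpha|\le c\eta$, and (4) follows as before.

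Finally, the displacement bound of Step 3 gives $\ell_b\le2L_{k^*}+2$ whenever $x_b\in[0,1]^2$. Both $L_{k^*}$ and the number of BSs in the unit square have finite moments of all orders. The mean power per unit area is therefore finite. ∎

## IV. AoI Optimization

We first minimize the PAoI over all policies. We then keep the random caching of [1] and minimize the fraction of BSs switched off.

### A. The Optimal PAoI

*Problem 1 (PAoI over all policies):* Minimize $\mathbb E\sum_fp_fA(\mu_f(0))$.

**Corollary 1.** Let $\theta\ge1$. Put $\bar\kappa=\kappa$ for on–off policies on a deployment with $V<\infty$, and $\bar\kappa=1$ for general policies on any deployment. The infimum in Problem 1 is finite if and only if
$$F\zeta<C\bar\kappa.$$
In that case it equals $\sum_fp_fA(m_f^*)$, where
$$m_f^*=\min\Big\{\bar\kappa,\ \zeta+\sqrt{p_f/\eta^*}\Big\}$$
and $\eta^*$ is chosen so that $\sum_fm_f^*=C\bar\kappa$. For each $\varepsilon>0$, one policy gives every user a PAoI of at most $A(m_f^*)+\varepsilon$ for every $f$.

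*Proof:* The function $A$ is convex and nonincreasing. By Jensen's inequality and Theorem 1, the objective is at least the minimum of $\sum_fp_fA(m_f)$ over $\mathbf m\in\bar\kappa\mathcal Q$. This set contains a vector with all entries above $\zeta$ exactly when $F\zeta<C\bar\kappa$. The Karush–Kuhn–Tucker conditions then give $\mathbf m^*$. By Theorem 1, vectors arbitrarily close to $\mathbf m^*$ are guaranteed, and $A$ is continuous above $\zeta$. ∎

### B. The Cost of Repairing Random Caching

The policies of Theorems 1 and 2 may leave most BSs unused. We now show that at low arrival rates almost all of them can be kept.

Let $\Phi$ be a PPP with i.i.d. caches, each containing File $f$ with probability $q_f>0$. Let $\Phi_f$ be the set of holders of File $f$.

*Problem 2 (Repair):* Among static equal-power policies that keep these caches and give every user $\nu_f(u)\ge m$ for all $f$, minimize the fraction of BSs switched off.

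Denote the infimum by $\Delta(m)$, and define
$$E_f(b)=\int_0^\infty\big(e^{bG(s)}-1\big)\big(1-q_f\mathbf 1\{s<1\}\big)\,2s\,ds.$$
This function increases continuously from $0$ to $\infty$. Let $b_f$ solve $E_f(b_f)=q_f$, and put $b^*=\min_fb_f$.

**Theorem 3.** Let $\theta>0$ and $\beta\in(0,1)$. As $m\to0$, the unmodified network has $\mathbb P[\min_f\nu_f(0)<m]=m^{b^*+o(1)}$, and
$$\Delta(m)=m^{b^*+o(1)}.$$

*Proof:* Put $L=\log(1/m)$, and let $r=d(0,\Phi_f)$. The variable $t=\pi\lambda r^2$ is exponential with rate $q_f$. Given $t$, the interferers form a Poisson process of intensity $\lambda(1-q_f\mathbf 1\{|x|<r\})$. The sum $X$ in (1) therefore satisfies $\mathbb E[e^{bX}\mid t]=e^{tE_f(b)}$. As in the moment calculation of [3], $\mathbb E\nu_f(0)^{-b}$ is finite for $b<b_f$. Markov's inequality gives the upper bound on the probability.

*Lower bounds.* Choose $f$ with $b_f=b^*$. Restrict $X$ to interferers within distance $nr$, and restrict the integral $E_f$ to $s\le n$. Call the results $X_n$ and $E^{(n)}$. The root $b^{(n)}$ of $E^{(n)}(b)=q_f$ decreases to $b^*$ as $n\to\infty$.

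Let $\bar x$ be the derivative of $E^{(n)}$ at $b^{(n)}$. Given $t$, tilt the law by $\exp(b^{(n)}X_n-q_ft)$. Under the tilted law, $X_n$ has mean $\bar xt$ and variance $O(t)$. For fixed $\eta\in(0,1)$ and large $t$, Chebyshev's inequality gives
$$\mathbb P[X_n\ge(1-\eta)\bar xt\mid t]\ge\tfrac12\exp\big(q_ft-b^{(n)}(1+\eta)\bar xt\big).$$
Integrate this against $q_fe^{-q_ft}$ over $[t_0,t_0+1]$, where $t_0=L/((1-\eta)\bar x)$. We obtain an event of probability at least $c\,m^{b^{(n)}(1+\eta)/(1-\eta)}$ on which $X_n\ge L$, and hence $\nu_f(0)<m$.

On this event, the serving BS and all interferers counted in $X_n$ lie in a fixed disc of area $O(L)$. Any policy with $\nu_f(0)\ge m$ almost surely must then switch off a BS in that disc. The mean number switched off in the disc is $O(L)$ times the fraction switched off. Letting $m\to0$, and then $\eta\to0$ and $n\to\infty$, proves both lower bounds.

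*Construction.* Put $h(u)=\max_fd(u,\Phi_f)$ and $q=\min_fq_f$. Fix $K$ with $\pi\lambda qK^2>b^*$. Let $\ell_0\ge7$ be a constant to be chosen, and let $D=L^{(\alpha+2)/(2\alpha-4)}$. For large $L$ we have $D\ge K\sqrt L$. Call $u$ *critical* if
$$h(u)>K\sqrt L\qquad\text{or}\qquad\sum_{x\in\Phi}G\Big(\frac{|x-u|}{h(u)+2\ell_0}\Big)>L+\log\beta.\tag{7}$$
Define
$$\rho(x)=\max\Big\{1,\ \sup_{u\text{ critical}}\big[\ell_0+h(u)-(|x-u|/D)^\gamma\big]\Big\}.$$
This is finite because $h(u)=O(\sqrt{\log|u|})$. It satisfies $|\rho(x)-\rho(y)|\le(|x-y|/D)^\gamma$, so Lemma 2 applies for large $L$.

In each tile of side greater than $1$, retain one holder of each file present there and switch off all other BSs. In the remaining tiles, retain every BS. This is a stationary rule.

On a tile of side at most $1$ we have $\rho\le3<\ell_0$, so its center is not critical. By (7), it contains at most $L/G(1)$ BSs. All tiles have side at least $1/3$. Consequently, any disc of radius $t\ge1$ contains at most $cLt^2$ retained BSs.

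*Every user is served.* Fix $u$ and $f$. Let $r$ and $r'$ be the serving distances before and after the repair. The tile of the original server retains a holder of File $f$, so
$$r'\le r+\sqrt2\big(\rho(u)+(r/D)^\gamma\big).\tag{8}$$

If $\rho(u)<\ell_0$, then $u$ is not critical and $r\le D$. By (8), $r'\le h(u)+2\ell_0$. Now (1) and (7) give $\nu_f(u)\ge m$.

Suppose instead that $\rho=\rho(u)\ge\ell_0$. Whether or not $u$ is critical, $r\le\max(K\sqrt L,\rho)$. By (8), $r'\le K\sqrt L+4\rho$. Let $T=D(\rho/2)^{1/\gamma}$.

Every tile that meets $B(u,T)$ has side at least $\rho/6>1$, and so retains at most $F$ BSs. For $t\le T$, the disc $B(u,t)$ thus contains at most $c(1+t/\rho)^2$ retained BSs. The BSs in $B(u,T)$ contribute to the sum in (1) at most
$$c(1+r'/\rho)^2\le c_2\big(1+K^2L/\ell_0^2\big),$$
where $c_2$ does not depend on $\ell_0$ or $L$. The other BSs contribute at most
$$cL(r')^\alpha T^{2-\alpha}\le cL^{1+\alpha/2}D^{2-\alpha}=c.$$
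Choose $\ell_0$ with $c_2K^2/\ell_0^2\le1/2$. The total is then at most $L/2+c$, so $\nu_f(u)\ge m$ for large $L$.

*Few BSs are switched off.* Fix $b\in(0,b^*)$. We claim that $B(0,1)$ contains a critical point with probability $O(m^b)$. For the first condition in (7), the probability is at most $F\exp(-\pi\lambda q(K\sqrt L-1)^2)=O(m^b)$.

For the second condition, the sum in (7) is bounded on $B(0,1)$ by $\max_fY_f$, where
$$Y_f=\sum_{x\in\Phi}G\Big(\frac{(|x|-1)^+}{d(0,\Phi_f)+1+2\ell_0}\Big).$$
Condition on $r=d(0,\Phi_f)$. The Poisson Laplace functional and dominated convergence show that $\log\mathbb E[e^{bY_f}\mid r]$ is locally bounded, and equals $\pi\lambda r^2(E_f(b)+o(1))$ as $r\to\infty$. Since $E_f(b)<q_f$, we get $\mathbb Ee^{bY_f}<\infty$. Markov's inequality proves the claim.

Let $\mathcal E$ be the event that some BS $x\in[0,1]^2$ is switched off. This requires $\rho(x)>1$, and hence a critical $u$ with $|x-u|\le D(\ell_0+h(u))^{1/\gamma}$.

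Such points with $h(u)\le L$ lie in a disc of radius $L^{O(1)}$. By the claim, they contribute at most $L^{O(1)}m^b$ to $\mathbb P[\mathcal E]$. Those with $h(u)>L$ contribute at most
$$\sum_{j\ge L-1}cD^2j^{2/\gamma}e^{-\pi\lambda q(j-1)^2}=o(m^b).$$
Let $N$ be the Poisson number of BSs in the unit square. Then
$$\lambda\Delta(m)\le L^2\,\mathbb P[\mathcal E]+\mathbb E\big[N\mathbf 1\{N>L^2\}\big]\le L^{O(1)}m^b.$$
Since $b<b^*$ is arbitrary, the proof is complete. ∎

Thus the fraction of BSs that must be switched off has the same exponent as the fraction of users who were failing.

**Corollary 2.** In the setting of Theorem 3, the unmodified network has infinite mean PAoI for every $\zeta\in(0,1)$. As $\zeta\to0$, a static equal-power policy with the same caches must switch off a fraction at least $\zeta^{b^*+o(1)}$ of the BSs to make the mean PAoI finite. Switching off a fraction $\zeta^{b^*+o(1)}$ suffices to give every user a PAoI of $(1+o(1))/\zeta$ for every file.

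*Proof:* By Theorem 3, $\min_f\nu_f(0)<\zeta$ has positive probability, which gives the first claim. A finite mean requires $\nu_f(0)>\zeta$ almost surely, and the lower bound in Theorem 3 used only the user at the origin. For the last claim, take $m=\zeta\log(1/\zeta)$. ∎

No network has PAoI below $1/\zeta$, so the repaired network is asymptotically optimal at every location. The expression in [1, Theorem 1] is derived from a geometric series in $\zeta/\nu_f$. That series diverges on the event $\nu_f\le\zeta$, which is why Corollary 2 disagrees with it.

## V. Numerical Example

We evaluate the formulas for a PPP with $\alpha=4$, $\theta=1$, $F=30$ and $C=10$. The strongest BS of a PPP is decoded with probability $2/\pi$ at these parameters [17], so $\kappa\ge2/\pi$.

Caching only the most popular files leaves twenty files unavailable at the edge. Under the muting and association of [1], every independent placement that stores all files has infinite mean PAoI, by Corollary 2. In contrast, Corollary 1 gives an on–off policy with bounded PAoI for every user and every file whenever $\zeta<2/(3\pi)\approx0.21$. With power control, this is possible if and only if $\zeta<1/3$.

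## VI. Conclusion

We determined which age guarantees an interference-limited, contention-free caching network can offer to all its users. For $\theta\ge1$ and equal powers, a positive guarantee exists exactly when the voids grow no faster than $r^{1-2/\alpha}$. Every user can then approach the best possible spatial average. Power control without a peak limit removes the condition on the voids. A Poisson network can also imitate any planned network through a permanent choice of BSs, and random caching can be repaired at a cost whose exponent we identified. The exact value of $\kappa$ and the effect of contention among users are not settled here.
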